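\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Multiscale Block Coordinate Method for Monotone Variational Inequalities:
$\|\lambda\|_1\log^3 m$ Complexity in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

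\begin{abstract}
We study composite monotone variational inequalities whose operator is accessed one
coordinate block at a time. For $m$ blocks with Lipschitz constants
$\lambda=(L_1,\dots,L_m)$ in a general norm, Diakonikolas obtained a complexity
proportional to $\|\lambda\|_{1/2}$ and asked whether $\|\lambda\|_1$ is attainable. We
show that in the block coordinate setting it is, up to a factor $\log^3m$, for every norm
and every separable Bregman divergence. Our method reaches expected gap $\epsilon$ with
$\cO(m\log^2m+\|\lambda\|_1\Omega\log^3m/\epsilon)$ expected block queries, where $\Omega$
bounds the divergence, and converges linearly under strong convexity. The improvement is as
large as $m/\log^3m$, and the leading term is optimal up to $\log^3m$ among zero-respecting
methods. The guarantee is for the Stampacchia gap, which dominates the Minty gap. It holds
under one block condition that is implied both by block Lipschitz continuity and by the
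coordinate smoothness used in convex minimization. The output is feasible, but the operator
is queried on the affine hull of the feasible set.
\end{abstract}

\section{Introduction}

In convex minimization, the benefit of updating one block of variables at a time has a
simple description. Coordinate descent with importance sampling pays for the sum of the
block smoothness constants \cite{Nes12}, so every block is charged for its own constant and
nothing else.

The known bounds for variational inequalities with monotone operators are larger.
Diakonikolas \cite{Dia24} gave a randomized method that works in arbitrary norms and
improves on full vector updates by a factor of order $m$, the number of blocks, when a few
block constants dominate. When the constants are all equal, its bound can instead be $m$
times worse than that of full vector updates. That paper closes by asking whether such a
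trade-off is necessary, and names the sum of the constants as the ideal dependence.

We remove the trade-off for block coordinate methods, up to logarithmic factors in $m$,
while keeping the general geometry of \cite{Dia24}. The main difficulty is that sampling
blocks adds noise to the iterates, and later operator values can be correlated with this
noise. Outside Euclidean spaces one cannot rely on nonexpansive proximal steps to control
the correlation. We bound it by monotonicity alone, through an auxiliary point that
contains an amplified copy of the noise. The remaining error is absorbed by an averaging
scheme that dissipates the gap on $\cO(\log m)$ time scales at once.

\subsection{Problem Setup}

The coordinates of $\R^d$ are partitioned into $m\ge2$ blocks. We write $x^{(j)}$ for block
$j$ of $x$, and $U_jx$ for the vector obtained from $x$ by zeroing all other blocks. The
norm $\|\cdot\|$ is arbitrary, with dual $\|\cdot\|_*$. The problem is to find
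$x^*\in\dom g$ with
\begin{equation}\label{eq:P}\tag{P}
\ip{F(x),x-x^*}+g(x)-g(x^*)\ge0\qquad\text{for all }x\in\R^d.
\end{equation}
Here $g$ is block separable, proper, closed and $\gamma$-strongly convex, with
$\gamma\ge0$. As in \cite{Dia24}, we are given $x_0\in\dom g$ and a block separable Bregman
divergence $D(\cdot,x_0)$ that is closed, finite on $\dom g$ and $1$-strongly convex. Put
$\Omega=\sup_{x\in\dom g}D(x,x_0)$. We measure error by the Stampacchia gap
\[
\Gap(z)=\sup_{u\in\dom g}\big\{\ip{F(z),z-u}+g(z)-g(u)\big\}.
\]
For monotone $F$, it is at least the Minty gap
$\sup_u\{\ip{F(u),z-u}+g(z)-g(u)\}$ used in \cite{Dia24}.

Our only assumption on $F:\R^d\to\R^d$ is that there are known $L_1,\dots,L_m>0$ such that,
for all $j$, all $x,y$ and all $v=U_jv$,
\begin{equation}\label{eq:B}\tag{B}
\ip{F(y)-F(x),\,y-x-v}\ \ge\ -L_j\|v\|\big(\|v\|+\|y-x\|\big).
\end{equation}
Taking $v=0$ shows that $F$ is monotone. We write $\lambda=(L_1,\dots,L_m)$ and
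$\Lambda=\|\lambda\|_1$. Condition \eqref{eq:B} holds in each of the following cases, and
hence for sums of such operators, with the constants added.
\begin{enumerate}
\item $F$ is monotone and $\|U_j(F(y)-F(x))\|_*\le L_j\|y-x\|$, which is the block
Lipschitz condition of \cite{Dia24}. Indeed, then
$\ip{F(y)-F(x),v}\le L_j\|y-x\|\|v\|$.
\item $F$ is monotone and $\|F(x+v)-F(x)\|_*\le L_j\|v\|$ whenever $v=U_jv$. To see this,
apply monotonicity to the pair $y$, $x+v$.
\item $F=\nabla f$ for a convex $f$ with
$f(x+v)\le f(x)+\ip{\nabla f(x),v}+\frac{L_j}{2}\|v\|^2$ whenever $v=U_jv$. Combine this
with $f(x+v)\ge f(y)+\ip{\nabla f(y),x+v-y}$ and $f(y)\ge f(x)+\ip{\nabla f(x),y-x}$.
\end{enumerate}

A \emph{block query} consists of evaluating $F^{(j)}$ at one point and solving block $j$ of
one problem $\min_u\{\ip{p,u}+g(u)+\eta D(u,x_0)\}$ with $\eta>0$.

Our method queries points outside $\dom g$, whereas \cite{Dia24} needs its block constants
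only on $\dom g$. One may always take the ambient space to be the affine hull of $\dom g$.
For affine $F$, monotonicity and block Lipschitz continuity extend from $\dom g$ to this
hull, so in that case we assume nothing additional.

\subsection{Main Result}

Theorem~\ref{thm:main} gives a feasible point $z$ with $\E\Gap(z)\le\epsilon$ using
\begin{equation}\label{eq:main1}
\cO\Big(m\log^2m+\frac{\|\lambda\|_1\Omega}{\epsilon}\log^3m\Big)
\end{equation}
block queries in expectation. For $\gamma>0$, it gives
$\E\|z-x^*\|^2\le\epsilon D(x^*,x_0)$ using
\begin{equation}\label{eq:main2}
\cO\Big(\Big(m\log m+\frac{\|\lambda\|_1}{\gamma}\log^3m\Big)
\log\frac{2+\|\lambda\|_1/\gamma}{\epsilon}\Big)
\end{equation}
block queries in expectation. The hidden constants are absolute; they do not depend on the
norm or on the dimension. The table lists the coefficient of $\Omega/\epsilon$ in the number
of block queries under block Lipschitz continuity, with $L$ the Lipschitz constant of $F$.

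\begin{center}
\begin{tabular}{llll}
\hline
Method & Norms & Coefficient & Case $L_j\equiv1$, $L=\sqrt m$\\
\hline
Mirror-Prox \cite{Nem04} & general & $mL$ & $m^{3/2}$\\
Variance reduction \cite{AM22,CJST19} & general & $\sqrt m\,\|\lambda\|_1$ & $m^{3/2}$\\
Cyclic updates \cite{SD23} & Euclidean & $m\|\lambda\|_2$ & $m^{3/2}$\\
Diakonikolas \cite{Dia24} & general & $\|\lambda\|_{1/2}$ & $m^2$\\
This paper & general & $\|\lambda\|_1\log^3m$ & $m\log^3m$\\
\hline
\end{tabular}
\end{center}

Since $\|\lambda\|_1\le\|\lambda\|_{1/2}\le m\|\lambda\|_1$, our coefficient is smaller
than that of \cite{Dia24} by up to $m/\log^3m$, and is never larger by more than $\log^3m$.
Our result concerns block queries. It does not cover the general finite sums that
\cite{Dia24} also treats, and we make no claim about arithmetic cost or memory.

\subsection{Related Work}

The closest work is \cite{Dia24}, which improved the coefficient $m^2\|\lambda\|_\infty$ of
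Kotsalis, Lan and Li \cite{KLL22}. Cyclic methods are analyzed in \cite{SD23,WCD26}.
Viewing the blocks as the terms of a finite sum and applying variance reduction
\cite{AM22,CJST19} costs a factor $\sqrt m$ over $\|\lambda\|_1$. For Euclidean finite sums
under a mean-square Lipschitz condition, Zhou \cite{Zho26} gives matching upper and
linear-span lower bounds with such a factor. For Euclidean saddle point problems, Nguyen et
al.\ \cite{NDPDG26} query block $j$ of the coupling a number of times proportional to $L_j$
times the square root of an overlap parameter. That parameter equals $m$ when the coupling
is dense. Nguyen-Trung, Necoara and Tran-Dinh \cite{NNT26} combine block sampling with
variance reduction for Euclidean inclusions under weak Minty or cocoercivity assumptions.
We know of no earlier bound in general norms that is within polylogarithmic factors of
$\|\lambda\|_1$ for all $\lambda$.

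Several of our ingredients are classical. The regularized gap goes back to Fukushima
\cite{Fuk92}, and gap functions are known to decrease along best response dynamics in
monotone games \cite{HS09}. Our potential has the form of the energy functionals for
equations with fading memory \cite{Daf70}. Substituting an old response for one that is not
yet available is the idea behind Popov's method \cite{Pop80}. The dyadic summary of the
past resembles an exponential histogram \cite{DGIM02}. Sampling a telescoping sum at
different rates is the principle of multilevel Monte Carlo \cite{Gil08} and of nested
variance reduction \cite{ZXG20}. Lemma~\ref{lem:probe} is a leave-one-out stability
argument in the sense of \cite{BE02}.

\section{Multiscale Best Response Method: Algorithm Description}\label{sec:alg}

The method runs in stages. A stage receives a block separable, proper, closed,
$\mu$-strongly convex function $\psi$ with $\mu>0$, and a point $z\in\dom\psi$. We will use
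$\psi=g+\eta D(\cdot,x_0)$. Define
\[
\BR(p)=\argmin_u\{\ip{p,u}+\psi(u)\},\qquad
G_\psi(x)=\max_u\{\ip{F(x),x-u}+\psi(x)-\psi(u)\}.
\]
The stage reduces $G_\psi$ by a factor of four in expectation.

It builds query points $\hat y_1,\dots,\hat y_T$. Their \emph{responses} are
$u_t=\BR(F(\hat y_t))$, and we set $u_t=z$ for $t\le0$. Responses are not computed in full.
Once $\hat y_t$ is stored, any block of $u_t$ can be obtained later with one block query.
Each query point is a noisy version of a weighted average of earlier responses.

\paragraph{Parameters.} Let $C_0\ge1$ be a sufficiently large absolute constant, and set
\[
H=\lceil\log_2m\rceil+3,\qquad \tau_\ell=2^\ell\ \ (0\le\ell\le H),\qquad
\delta=\frac1{256(H+1)},\qquad M=\frac{C_0}{\delta}.
\]
Let $T$ be the least multiple of $\tau_H$ that is at least
$\max\{256\tau_H,M^2\Lambda/\mu\}$, and let $\theta=1/(T+\tau_H)$. Then
\begin{equation}\label{eq:par}
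\theta\tau_H\le1/256,\qquad \theta\Lambda/\mu\le M^{-2}.
\end{equation}
Let $\lev(t)$ be the largest $\ell\le H$ such that $\tau_\ell$ divides $t$. Put
$q_j=L_j/\Lambda$, and let $\ell_j$ be the largest $\ell\le H$ with $q_j\tau_\ell\le1$.
Intervals of time consist of integers.

\paragraph{Weights.} At time $t\in[0,T]$, each index $s\in(-\tau_H,t]$ has a deterministic
weight $w_{s,t}$, and all sums over $s$ are restricted to this range. A further weight
$\theta(T-t)$ is kept on $z$. Define the decay rates
\begin{equation}\label{eq:h}
h_{s,t}=8\theta+\delta\sum_{\ell=0}^H\frac1{\tau_\ell}\,
\#\{r\in\tau_\ell\Z:\ t<r<s+8\tau_\ell\}.
\end{equation}
Time $t$ \emph{resets} $s$ if $\lev(t)=H$ or $s>t-8\tau_{\lev(t)}$. Starting from
$w_{s,0}=\theta$ for $s\le0$, let
\begin{equation}\label{eq:w}
\nu_{s,t}=\begin{cases}h_{s,t}w_{s,t}&\text{if $t$ resets $s$},\\
\nu_{s,t-1}&\text{otherwise},\end{cases}\qquad
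w_{s,t+1}=w_{s,t}-\nu_{s,t},\qquad
w_{t+1,t+1}=\theta+\sum_{s\le t}\nu_{s,t}.
\end{equation}
Thus the weight released by old responses is given to the newest one. Each weight is a
piecewise affine, convex function of time. Its changes of slope produce the dissipation
that absorbs the noise.

\paragraph{Summarizing the past.} A \emph{cell} of level $\ell$ is an interval
$I=(n-\tau_\ell,n]$ with $n\in\tau_\ell\Z$ and $n\le T-6\tau_\ell$. We define points
$v^\ell_s\in\dom\psi$ for $s\in I$, in such a way that block $j$ of $v^\ell_s$ is constant
on $I$ whenever $\ell\le\ell_j$. Let $v^0_s=u_s$, and let $v^\ell_s=z$ for $s\le0$. A cell
with $\ell\ge1$ and $n>0$ is \emph{drawn} at time $n+4\tau_\ell$, as follows.
\begin{itemize}
\item Independently for each $j$ with $\ell\le\ell_j$, choose one half of $I$, with
probability proportional to its total weight at time $n+5\tau_\ell$. On all of $I$, set
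block $j$ of $v^\ell$ to the value of block $j$ of $v^{\ell-1}$ on the chosen half.
\item For the other blocks, set $U_jv^\ell_s=U_jv^{\ell-1}_s$.
\end{itemize}
Drawing a cell only selects indices, so it requires no queries.

The new value replaces the old one gradually. A cell of level $\ell\ge1$ is \emph{in
transit} at the times $t\in(n+4\tau_\ell,n+5\tau_\ell]$, and is \emph{settled} afterwards.
Its halves are settled before its transit starts. Let $\bar u_{s,t}=v^\ell_s$ for the
highest settled cell containing $s$ at time $t$, and $\bar u_{s,t}=u_s$ if there is none.
Define
\begin{equation}\label{eq:y}
Y_{s,t}=w_{s,t}\bar u_{s,t}
+\frac{t-n-4\tau_\ell}{\tau_\ell}\,w_{s,n+5\tau_\ell}\,(v^\ell_s-v^{\ell-1}_s),
\qquad y_t=\theta(T-t)z+\sum_{s\le t}Y_{s,t}.
\end{equation}
The second term of $Y_{s,t}$ is present only if $s$ belongs to a cell $(n-\tau_\ell,n]$ in
transit at time $t$. There is at most one such cell, and then
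$\bar u_{s,t}=v_s^{\ell-1}$. At the last time of the transit, $Y_{s,t}=w_{s,t}v_s^\ell$.

\paragraph{Forecasts and query points.} For $r\in\tau_\ell\Z\cap[0,T]$, the level-$\ell$
forecast of $y_r$ is
\begin{equation}\label{eq:p}
p_\ell(r)=\theta(T-r)z+\sum_{s\le r-6\tau_\ell}Y_{s,r}
+\Big(\sum_{r-6\tau_\ell<s\le r}w_{s,r}\Big)v^\ell_{r-6\tau_\ell}.
\end{equation}
It involves only points $v^k_s$ with $k\ge\ell$. We have $p_\ell(0)=z$. For $r>0$, the
forecast is determined once the cells of time $r-\tau_\ell$ have been drawn, because cells
of level at least $\ell$ are drawn only at multiples of $\tau_\ell$. Extend $p_\ell$ to
$[0,T]$ by linear interpolation.

For $\ell<H$ and $r\in\tau_\ell\Z\cap(0,T]$, define the \emph{detail}
$c_{\ell,r}=p_\ell(r)-p_{\ell+1}(r)$. It too is determined at time $r-\tau_\ell$. At that
time we draw an unbiased estimate $\hat c_{\ell,r}$. If $r<T$, each block $j$ with
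$\ell\le\ell_j$ is independently kept and divided by $q_j\tau_\ell$ with probability
$q_j\tau_\ell$, and is set to zero otherwise. All other blocks, and all blocks when $r=T$,
are exact. The query point is
\begin{equation}\label{eq:query}
\hat y_t=p_H(t)+\sum_{\ell<H}\sum_r\Big(1-\frac{|t-r|}{\tau_\ell}\Big)_+\hat c_{\ell,r}.
\end{equation}
With $c_{\ell,r}$ in place of $\hat c_{\ell,r}$, this sum would telescope to $p_0(t)$.

\begin{algorithm}[ht]
\caption{One stage of the Multiscale Best Response Method}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Input:} $\psi$, $\mu$, $z\in\dom\psi$, $\lambda$
\For{$t=0,\dots,T-1$}
\State Draw the cells scheduled for time $t$
\State Draw $\hat c_{\ell,t+\tau_\ell}$ for every $\ell\le\min\{\lev(t),H-1\}$
\State Compute and store $\hat y_{t+1}$ by \eqref{eq:query}, evaluating blocks of responses
only when needed
\EndFor
\State \Return $y_T$
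\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

Below, $C$ denotes absolute constants that do not depend on $C_0$. For a fixed input, a
stage has finitely many random outcomes, so all its expectations are finite.

We may assume that
\begin{equation}\label{eq:norm}
\textstyle\sum_j\|U_jv\|^2\le\|v\|^2\qquad\text{for all }v.
\end{equation}
Otherwise, replace the norm by $\max\{\|v\|,(\sum_j\|U_jv\|^2)^{1/2}\}$. This preserves
\eqref{eq:B}. It also preserves the strong convexity constant of a separable function, as
one sees by applying strong convexity to each block and summing. Distance bounds in the new
norm imply the same bounds in the old one.

\subsection{Properties of the Operator, the Weights and the Details}

Strong convexity of $\psi$ gives, for $u=\BR(p)$, any $f\in\R^d$ and any $v\in\dom\psi$,
\begin{equation}\label{eq:br}
\ip{f,u-v}+\psi(u)-\psi(v)\le\ip{f-p,u-v}-\frac\mu2\|u-v\|^2\le\frac{\|f-p\|_*^2}{2\mu}.
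\end{equation}

\begin{lemma}\label{lem:lip}
$F$ is $6\Lambda$-Lipschitz.
\end{lemma}
\begin{proof}
Let $\phi=F(y)-F(x)$ and $v\in\R^d$. Apply \eqref{eq:B} to $U_jv/q_j$, multiply by $q_j$
and sum over $j$. By \eqref{eq:norm},
$\ip{\phi,v}\le\ip{\phi,y-x}+\Lambda\|v\|^2+\Lambda\|v\|\|y-x\|$. Choose $v$ with
$\|v\|=2\|y-x\|$ and $\ip{\phi,v}=\|\phi\|_*\|v\|$.
\end{proof}

\begin{lemma}\label{lem:w}
The weights are positive and nonincreasing in $t$, and:
\begin{enumerate}
\item[(a)] $\theta(T-t)+\sum_{s\le t}w_{s,t}=1$;
\item[(b)] $w_{s,t}\le24\theta$, and $w_{s,t}\ge\theta/2$ if $t-s\le8\tau_H$;
\item[(c)] $\nu_{s,t}\ge8\theta w_{s,t}$, $\ \nu_{t,t}\le w_{t,t}/2$, and
$\sum_{s\le0}\nu_{s,0}\le\theta$;
\item[(d)] for $t\ge1$ and $s<t$,
$\ \nu_{s,t-1}-\nu_{s,t}\ge\delta\,w_{s,t}\sum_{\ell\le\lev(t)}\tau_\ell^{-1}\,
\mathbf 1[s>t-8\tau_\ell]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:h}, $8\theta\le h_{s,t}\le8\theta+\bar h(t-s)$, where
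$\bar h(a)=8\delta\sum_\ell\tau_\ell^{-1}\mathbf 1[a<8\tau_\ell]$ satisfies
$\sum_{a\ge0}\bar h(a)=1/4$. Moreover,
\begin{equation}\label{eq:drop}
h_{s,t-1}-h_{s,t}=\delta\sum_{\ell\le\lev(t)}\tau_\ell^{-1}\mathbf 1[s>t-8\tau_\ell],
\end{equation}
which vanishes unless $t$ resets $s$. Hence $\nu_{s,t}=h_{s,t}w_{s,t'}$, where $t'\le t$ is
the last reset of $s$. Consecutive resets are at most $\tau_H$ apart. Between them a weight
loses at most the fraction $8\theta\tau_H+1/4\le1/2$ of its value. By induction on time,
all weights are positive and $w_{s,t}\le w_{s,t'}\le2w_{s,t}$.

Identity (a) holds at $t=0$ and is preserved by \eqref{eq:w}. If all weights up to time $t$
are at most $24\theta$, then
\[
w_{t+1,t+1}\le\theta+16\theta\sum_sw_{s,t}+24\theta\sum_s\bar h(t-s)\le23\theta.
\]
Every weight starts at $\theta$ or more. During its first $8\tau_H$ steps it loses at most
the fraction $64\theta\tau_H+1/4\le1/2$. This proves (b). Part (c) follows from the bounds
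on $h_{s,t}$ and \eqref{eq:par}. For (d), if $t$ resets $s$, then
$\nu_{s,t-1}-\nu_{s,t}\ge(h_{s,t-1}-h_{s,t})w_{s,t}$, and we apply \eqref{eq:drop}.
Otherwise both sides of (d) are zero.
\end{proof}

In particular, $Y_{s,t}$ is a nonnegative combination of points of $\dom\psi$ with total
coefficient $w_{s,t}$. So $y_t$ and all forecasts are convex combinations of such points.
The next lemma shows that a block of a detail depends on only a few responses.

\begin{lemma}\label{lem:local}
Let $\ell<H$, $\tau=\tau_\ell$ and $\ell\le\ell_j$. Then $U_jc_{\ell,r}$ is a linear
combination of the nine vectors $U_jv^\ell_{r-k\tau}$, $6\le k\le14$, with coefficients
that can be found without queries. Furthermore,
\[
\|U_jc_{\ell,r}\|\le C\theta\tau\sum_{k=6}^{13}
\big\|U_j\big(v^\ell_{r-k\tau}-v^\ell_{r-(k+1)\tau}\big)\big\|.
\]
\end{lemma}
\begin{proof}
We first show that the term $\theta(T-t)z$ and the terms $Y_{s,t}$ with $s\le r-13\tau$
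cancel in $c_{\ell,r}$. This is immediate if $r/\tau$ is even. If $r/\tau$ is odd, then
$p_{\ell+1}(r)$ is the average of the two forecasts $p_{\ell+1}(r\pm\tau)$. It suffices to
check that $w_{s,t}$ and $Y_{s,t}$ are affine in $t$ on $[r-\tau,r+\tau]$. An interior time
$t$ has $\lev(t)\le\ell<H$, so it does not reset $s$. A transit can start or end at an
interior time only if its level is at most $\ell$, and all such transits involving $s$ have
ended by time $r-8\tau$. This proves the cancellation.

What remains is the difference of two nonnegative combinations with the same total
coefficient, which is at most $13\tau\cdot24\theta$. A cell of level at least $\ell+2$ that
contains some $s>r-13\tau$ is drawn after time $r+\tau$, so it plays no role. The points in
the two combinations are therefore of the form $v^\ell_s$ or $v^{\ell+1}_s$, with
$r-13\tau\le s\le r-6\tau$. The cells of level $\ell+1$ that occur are drawn before time
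$r+\tau$, so they lie in $(r-15\tau,r-6\tau]$. Block $j$ of each of these points is thus
one of the nine listed values. The bound follows from the triangle inequality.
\end{proof}

\subsection{Gap Estimate Construction and Main Convergence Result}

We analyze the points
\[
\tilde y_t=\hat y_t+y_t-p_0(t),\qquad f_t=F(\tilde y_t),
\]
which the algorithm need not query. By \eqref{eq:query}, $\tilde y_0=z$ and
$\tilde y_T=y_T$. Let $u_t^*=\BR(f_t)$, and define the regret of $v\in\dom\psi$ by
\begin{equation}\label{eq:R}
R_t(v)=\ip{f_t,v-u_t^*}+\psi(v)-\psi(u^*_t)\ \ge\ \frac\mu2\|v-u_t^*\|^2.
\end{equation}
For $1\le t\le T$ and $\ell\le\lev(t)$, define the dissipation
\[
\Delta_{\ell,t}=\frac1{\tau_\ell}\,\E\sum_{t-8\tau_\ell<s\le t}w_{s,t}R_t(\bar u_{s,t}),
\qquad \Delta_t=\sum_{\ell\le\lev(t)}\Delta_{\ell,t},\qquad \Delta=\sum_{t=1}^T\Delta_t.
\]

Number the random draws $i=1,2,\dots$ in the fixed order in which
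Algorithm~\ref{alg:stage} makes them. A draw of level $\ell$ has a time $t_i$, a scale
$\sigma_i=\tau_\ell$, a noise vector $\zeta_i$ and a profile $\chi_i$.
\begin{itemize}
\item For a cell $I$:
$\ \zeta_i=\sigma_i^{-1}\sum_{s\in I}w_{s,t_i+\sigma_i}(v_s^\ell-v_s^{\ell-1})$ and
$\chi_i(t)=(t-t_i)\mathbf 1[t_i<t\le t_i+\sigma_i]$.
\item For a detail with $r<T$: $\ \zeta_i=\sigma_i^{-1}(\hat c_{\ell,r}-c_{\ell,r})$ and
$\chi_i(t)=(\sigma_i-|t-r|)_+$.
\end{itemize}
Conditionally on the earlier draws, the blocks of $\zeta_i$ are independent and have mean
zero. They vanish unless $q_j\sigma_i\le1$. The time $t_i$ is a multiple of $\sigma_i$, and
at most two draws share both their time and their scale. We have
\begin{equation}\label{eq:dec}
\tilde y_t=\theta(T-t)z+\sum_{s\le t}w_{s,t}\bar u_{s,t}+\sum_i\chi_i(t)\zeta_i.
\end{equation}
Both $u_t$ and $f_t$ are determined by the draws made before time $t$. Finally, put
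\[
Z_{i,t}=|\E\ip{f_t,\zeta_i}|,\qquad
\cB_t=\big\{i:\ t-t_i\in\{\sigma_i,2\sigma_i\}\big\}.
\]

\begin{lemma}[Gap estimate]\label{lem:gap}
$\displaystyle
8\theta\,\E G_\psi(y_T)+\delta\Delta\le2\theta\,G_\psi(z)
+2\sum_{t=1}^T\sum_{i\in\cB_t}Z_{i,t}+\frac{C\Delta}{M^4}.$
\end{lemma}
\begin{proof}
Let $\dot\chi_i(t)=1$ for $t\in(t_i,t_i+\sigma_i]$. For a detail, also let
$\dot\chi_i(t)=-1$ for $t\in(t_i+\sigma_i,t_i+2\sigma_i]$. In all other cases let
$\dot\chi_i(t)=0$. A transit that ends at time $t-1$ can be absorbed into the first sum of
\eqref{eq:dec} at that time, by writing $\bar u_{s,t}$ for $\bar u_{s,t-1}$. Hence
\[
\tilde y_t-\tilde y_{t-1}=w_{t,t}u_t-\theta z-\sum_{s<t}\nu_{s,t-1}\bar u_{s,t}
+\sum_i\dot\chi_i(t)\zeta_i.
\]
Consider the potential
$\Phi_t=\theta R_t(z)+\sum_{s\le t}\nu_{s,t}R_t(\bar u_{s,t+1})$. The function
$R_t-R_{t-1}$ equals $\ip{f_t-f_{t-1},\cdot}$ up to a constant, and
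$w_{t,t}=\theta+\sum_{s<t}\nu_{s,t-1}$. Therefore the inequalities
$\ip{f_t-f_{t-1},\tilde y_t-\tilde y_{t-1}}\ge0$ and $R_{t-1}(u_t)\ge0$ give
\begin{equation}\label{eq:step}
\theta R_t(z)+\sum_{s<t}\nu_{s,t-1}R_t(\bar u_{s,t})
\le\Phi_{t-1}+w_{t,t}R_t(u_t)+\sum_i\dot\chi_i(t)\ip{f_t-f_{t-1},\zeta_i}.
\end{equation}
Let $\Phi'_t=\theta R_t(z)+\sum_{s\le t}\nu_{s,t}R_t(\bar u_{s,t})$. By
Lemma~\ref{lem:w}(c,d), the expectation of the left side of \eqref{eq:step} is at least
$\E\Phi'_t+\delta\Delta_t-w_{t,t}\E R_t(u_t)$. The subtracted term accounts for the index
$s=t$.

The difference $\Phi_t-\Phi'_t$ comes from cells whose transit ends at $t$. Consider such a
cell $I$ of level $\ell$, with draw $i$. Time $t$ resets every $s\in I$, and $h_{s,t}$ has
the same value $h$ for all $s\in I$. Indeed, levels below $\ell$ contribute nothing to
\eqref{eq:h}, and the counts at the other levels depend on $s$ only through $I$. Also
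$h\sigma_i\le8\theta\tau_H+16\delta\le1$. The contribution of $I$ is thus
\[
h\sigma_i\ip{f_t,\zeta_i}+h\sum_{s\in I}w_{s,t}\big(\psi(v_s^\ell)-\psi(v_s^{\ell-1})\big).
\]
The second term has mean zero, by separability of $\psi$ and the choice of the selection
probabilities. The mean of the first term is at most $Z_{i,t}$.

Now sum \eqref{eq:step} over $t$. The last term telescopes to
$\ip{f_{t_i+\sigma_i}-f_{t_i},\zeta_i}$ for a cell, and to
$\ip{2f_{t_i+\sigma_i}-f_{t_i}-f_{t_i+2\sigma_i},\zeta_i}$ for a detail. All these times
are at most $T$, and $\E\ip{f_{t_i},\zeta_i}=0$. We obtain
\begin{equation}\label{eq:sum}
\E\Phi_T+\delta\Delta\le\Phi_0+2\sum_t\sum_{i\in\cB_t}Z_{i,t}+48\theta\sum_t\E R_t(u_t).
\end{equation}

For $s>t-8$ we have $\bar u_{s,t}=u_s$ and $Y_{s,t}=w_{s,t}u_s$. It follows that
$\tilde y_t-\hat y_t=\sum_{s=t-5}^tw_{s,t}(u_s-u_{t-6})$. By \eqref{eq:br}, \eqref{eq:R},
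Lemma~\ref{lem:lip} and Lemma~\ref{lem:w}(b),
\[
\theta\,\E R_t(u_t)\le\frac{C\Lambda^2\theta^3}{\mu}\sum_{s=t-6}^t\E\|u_s-u_t^*\|^2
\le C\Big(\frac{\theta\Lambda}\mu\Big)^2\Delta_{0,t}\le\frac{C\Delta_{0,t}}{M^4}.
\]

It remains to bound the two potentials in \eqref{eq:sum}. Since $R_0(z)=G_\psi(z)$,
Lemma~\ref{lem:w}(c) gives $\Phi_0\le2\theta G_\psi(z)$. No cell is in transit at time $T$,
so $y_T=\sum_sw_{s,T}\bar u_{s,T+1}$. Convexity of $R_T$ and Lemma~\ref{lem:w}(a,c) then
give $\Phi_T\ge8\theta R_T(y_T)=8\theta G_\psi(y_T)$.
\end{proof}

We next bound the variance of the noise by the dissipation. Define
$N_i=\sigma_i\sum_jL_j\,\E\|U_j\zeta_i\|^2$.

\begin{lemma}[Variance bound]\label{lem:var}
$\sum_iN_i\le C\Delta/M^2$.
\end{lemma}
\begin{proof}
For a cell $(n-\tau,n]$ with $\tau=\tau_\ell$, let
\[
Q_{\ell,n}=\sum_{j:\,\ell\le\ell_j}\E\|U_j(v^\ell_n-v^\ell_{n-\tau})\|^2.
\]
This is zero if $n\le0$. If $n>0$, put $t=n+6\tau\le T$. For every $s\in(n-2\tau,n]$ we
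have $s>t-8\tau$, $w_{s,t}\ge\theta/2$ and $\bar u_{s,t}=v_s^\ell$. The last identity holds
because the transits of level $\ell$ involving $s$ end by time $n+5\tau$, and those of
level $\ell+1$ end no earlier than $n+9\tau$. By \eqref{eq:R} and \eqref{eq:norm},
\[
\Delta_{\ell,t}\ge\frac{\theta\mu}4\sum_{j:\,\ell\le\ell_j}
\E\big[\|U_j(v_n^\ell-u_t^*)\|^2+\|U_j(v_{n-\tau}^\ell-u_t^*)\|^2\big]
\ge\frac{\theta\mu}8\,Q_{\ell,n}.
\]
Thus $\sum_{\ell,n}Q_{\ell,n}\le8\Delta/(\theta\mu)$.

For the draw of a detail $c_{\ell,r}$, we have
$\E\|U_j\zeta_i\|^2\le\E\|U_jc_{\ell,r}\|^2/(q_j\tau^3)$. Lemma~\ref{lem:local} gives
$N_i\le C\Lambda\theta^2\sum_{k=6}^{13}Q_{\ell,r-k\tau}$. For the draw of a cell
$(n-\tau,n]$, we have
$\|U_j\zeta_i\|\le12\theta\|U_j(v_n^{\ell-1}-v^{\ell-1}_{n-\tau/2})\|$, and
$\tau L_j\le\Lambda$ on the support of $\zeta_i$. So
$N_i\le C\Lambda\theta^2Q_{\ell-1,n}$. Each $Q_{\ell,n}$ occurs in at most nine of these
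bounds. Therefore $\sum_iN_i\le C\theta\Lambda\Delta/\mu$, and \eqref{eq:par} completes the
proof.
\end{proof}

A variance bound does not suffice, since $f_t$ depends on $\zeta_i$ through all subsequent
responses. We first control the correlation at the exact solution of an auxiliary problem,
which is used only in the analysis.

Fix $b\in\R^d$ and $\beta>0$. For each $\xi\in\R^d$ there is a unique $u(\xi)$ satisfying
\begin{equation}\label{eq:probe}
u(\xi)=\BR(f(\xi)),\qquad f(\xi)=F(b+\xi+\beta u(\xi)).
\end{equation}
Indeed, the sum of $\partial\psi$ and a continuous monotone operator on $\R^d$ is maximal
monotone. It is also strongly monotone, so it has exactly one zero \cite{BC17}.

\begin{lemma}\label{lem:probe}
Let $\xi$ take finitely many values and have independent mean-zero blocks. Suppose that
$U_j\xi=0$ whenever $\beta L_j>\mu$. Then
$\E\ip{f(\xi),\xi}\le7\sum_jL_j\,\E\|U_j\xi\|^2$.
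\end{lemma}
\begin{proof}
Fix $j$ with $\beta L_j\le\mu$. Put $e=U_j\xi$, $\phi=f(\xi)-f(\xi-e)$ and
$a=\beta(u(\xi)-u(\xi-e))$. Strong convexity of $\psi$ gives
$\ip{\phi,a}\le-\mu\|a\|^2/\beta\le-L_j\|a\|^2$. The two arguments of $F$ differ by $a+e$.
Applying \eqref{eq:B} with $v=2e$ yields
\[
\ip{\phi,e}\le\ip{\phi,a}+2L_j\|e\|\big(3\|e\|+\|a\|\big)\le7L_j\|e\|^2.
\]
By independence, $\E\ip{f(\xi-e),e}=0$. Take expectations and sum over $j$.
\end{proof}

The key step transfers this estimate to the points $\tilde y_t$. It needs no stability of
the algorithm.

\begin{lemma}[Error bound]\label{lem:err}
$\displaystyle\sum_{t=1}^T\sum_{i\in\cB_t}Z_{i,t}\le\frac{12}M\Delta+45M\sum_iN_i$.
\end{lemma}
\begin{proof}
Fix $t$. Let $\rho_i=\min\{\sigma_i,\tau_{\lev(t)}\}$ and
$\cA_t=\{i:\ t-2\rho_i\le t_i<t\}$. Then $\cB_t\subseteq\cA_t$, and $\rho_i=\sigma_i$ for
$i\in\cB_t$. The set $\cA_t$ contains at most four draws of each scale. If $i\in\cA_t$,
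$k>i$ and $\chi_k(t)>0$, then $k\in\cA_t$ and $\chi_k(t)\le t-t_k$.

\smallskip\noindent\textbf{Step 1: one draw.}
Let $i\in\cA_t$ and $\rho=\rho_i=\tau_\ell$. We claim that
\begin{equation}\label{eq:one}
Z_{i,t}\le\frac{\Delta_{\ell,t}}M+\frac1{M\rho}\sum_{k\in\cA_t,\,k>i}(t-t_k)Z_{k,t}
+14M\frac{\rho}{\sigma_i}N_i.
\end{equation}
Let $W=(t-8\rho,t]$, $\beta=\sum_{s\in W}w_{s,t}$, and
\[
b=\theta(T-t)z+\sum_{s\le t-8\rho}w_{s,t}\bar u_{s,t}+\sum_{k<i}\chi_k(t)\zeta_k.
\]
The vector $b$ is determined before draw $i$. To check this, take a cell that is settled at
time $t$ and contains some $s\le t-8\rho$. If its length is at most $\rho$, it ends by
$t-8\rho$ and is drawn by time $t-4\rho$. If its length is at least $2\rho$, it is drawn
before time $t-2\rho$, because it is settled. In both cases it is drawn before $t_i$.
Furthermore, $\beta\le192\theta\rho$. On the support of $\zeta_i$ we therefore have
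$\beta L_j\le192\theta\Lambda\le\mu$.

Fix a sign $\iota\in\{-1,1\}$, and let $\alpha=\chi_i(t)+\iota M\rho$. Since
$0\le\chi_i(t)\le2\rho$, the number $\alpha$ has sign $\iota$ and $|\alpha|\le2M\rho$. Let
$(u^\circ,f^\circ)$ solve \eqref{eq:probe} for the amplified noise $\xi=\alpha\zeta_i$.
By \eqref{eq:dec}, monotonicity between $\tilde y_t$ and $b+\xi+\beta u^\circ$ reads
\begin{equation}\label{eq:mono}
\iota M\rho\,\ip{f_t-f^\circ,\zeta_i}\le
\sum_{s\in W}w_{s,t}\ip{f_t-f^\circ,\bar u_{s,t}-u^\circ}
+\sum_{k>i}\chi_k(t)\ip{f_t-f^\circ,\zeta_k}.
\end{equation}
Because $u^\circ=\BR(f^\circ)$, every $v\in\dom\psi$ satisfies
\[
\ip{f_t-f^\circ,v-u^\circ}\le\ip{f_t,v-u^\circ}+\psi(v)-\psi(u^\circ)\le R_t(v).
\]
So the first sum in \eqref{eq:mono} has expectation at most $\rho\Delta_{\ell,t}$. The
vector $f^\circ$ is determined by the draws up to $i$, so $\E\ip{f^\circ,\zeta_k}=0$ for
$k>i$. Lemma~\ref{lem:probe}, applied conditionally on the draws before $i$, gives
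$\iota\,\E\ip{f^\circ,\zeta_i}\le7|\alpha|N_i/\sigma_i$. Taking expectations in
\eqref{eq:mono} for both signs proves \eqref{eq:one}.

\smallskip\noindent\textbf{Step 2: all draws at one time.}
Put $S_t=\sum_{i\in\cA_t}Z_{i,t}$ and $V_t=\sum_{i\in\cA_t}\rho_iN_i/\sigma_i$. In
\eqref{eq:one} we have $t-t_k\le2\rho_i$. Summing over $\cA_t$ gives
\[
S_t\le\frac{4(H+1)}M\Delta_t+\frac{8(H+1)}MS_t+14MV_t.
\]
Since $M\ge256(H+1)$, it follows that $S_t\le\Delta_t/2+28MV_t$.

Next, sum \eqref{eq:one} over $\cB_t$ only. For fixed $k$, every $i\in\cB_t$ with $i<k$ has
$\sigma_i\ge(t-t_k)/2$. There are at most four such $i$ per dyadic scale, so
$\sum_{i\in\cB_t,\,i<k}(t-t_k)/\sigma_i\le16$. Consequently,
\[
\sum_{i\in\cB_t}Z_{i,t}\le\frac4M\Delta_t+\frac{16}MS_t+14MV_t
\le\frac{12}M\Delta_t+15MV_t.
\]

\smallskip\noindent\textbf{Step 3: all times.}
A draw $i$ belongs to $\cA_t$ with $\rho_i=\sigma_i$ for at most two times $t$. If
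$i\in\cA_t$ and $\rho_i<\sigma_i$, then $t$ is an odd multiple of $\rho_i$ and $t_i$ is an
even one, so $t=t_i+\rho_i$. Each value $\rho_i<\sigma_i$ thus occurs at most once. Hence
$\sum_tV_t\le3\sum_iN_i$, which proves the lemma.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that $F$ satisfies \eqref{eq:B} in an arbitrary norm.
\begin{enumerate}
\item[(i)] Let $\psi=g+\eta D(\cdot,x_0)$ with $\eta>0$, and let $\mu=\gamma+\eta$. For any
$z\in\dom g$, Algorithm~\ref{alg:stage} returns $y_T\in\dom g$ with
$\E G_\psi(y_T)\le G_\psi(z)/4$. It makes $\cO(m\log m+(\Lambda/\mu)\log^3m)$ block queries
in expectation.
\item[(ii)] If $\Omega<\infty$ and $\epsilon>0$, a sequence of stages finds $z\in\dom g$
with $\E\Gap(z)\le\epsilon$. The expected number of block queries is bounded by
\eqref{eq:main1}.
\item[(iii)] If $\gamma>0$, $\epsilon\in(0,1)$ and $x^*$ solves \eqref{eq:P}, a sequence of
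stages finds $z\in\dom g$ with $\E\|z-x^*\|^2\le\epsilon D(x^*,x_0)$. The expected number
of block queries is bounded by \eqref{eq:main2}.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Contraction.} Lemmas~\ref{lem:gap}, \ref{lem:var} and \ref{lem:err} give
\[
8\theta\,\E G_\psi(y_T)+\delta\Delta\le2\theta G_\psi(z)+C\Delta/M.
\]
The constant $C$ does not depend on $C_0$, and $M=C_0/\delta$. Choosing $C_0\ge C$ proves
the inequality in (i).

\smallskip\noindent\textbf{Cost of a stage.} We count the responses whose block $j$ is
needed, storing each block after its first evaluation.
\begin{itemize}
\item Block $j$ of $p_H$, and of every detail of level above $\ell_j$, uses only values
$U_jv_s^{\ell_j}$. At most $T/\tau_{\ell_j}\le T(2q_j+1/\tau_H)$ queries supply all of
them.
\item At a level $\ell\le\ell_j$, there are at most $T/\tau_\ell$ details with $r<T$. Each
needs block $j$ with probability $q_j\tau_\ell$, at a cost of at most nine queries by
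Lemma~\ref{lem:local}. The expected total over all levels is at most $9HTq_j$.
\item The details with $r=T$ need at most $9H$ further queries. The output
$y_T=\hat y_T+\sum_{s=T-5}^Tw_{s,T}(u_s-u_{T-6})$ needs at most seven.
\end{itemize}
Since $\sum_jq_j=1$ and $m\le\tau_H\le T$, the sum over $j$ is $\cO(HT)$. Finally,
$T=\cO(m+H^2\Lambda/\mu)$, which proves (i).

\smallskip\noindent\textbf{Bounded divergence.} Let $\bar L=6\Lambda$,
$\eta_k=2^{-k}\bar L$ and $\psi_k=g+\eta_kD(\cdot,x_0)$. Let $z_0$ minimize
$\ip{F(x_0),\cdot}+\psi_0$, which costs $m$ queries. By \eqref{eq:br} and
Lemma~\ref{lem:lip},
\[
G_{\psi_0}(z_0)\le\bar L\|z_0-x_0\|^2/2\le\eta_0\Omega.
\]
For $k\ge1$, obtain $z_k$ by running a stage on $(\psi_k,z_{k-1})$. Since
$0\le D(\cdot,x_0)\le\Omega$ on $\dom g$, we have
$G_{\psi_k}\le G_{\psi_{k-1}}+\eta_k\Omega$ and $\Gap\le G_{\psi_k}+\eta_k\Omega$.
By induction,
$\E G_{\psi_k}(z_k)\le\frac14(\eta_{k-1}+\eta_k)\Omega\le\eta_k\Omega$. Thus
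$\E\Gap(z_k)\le2\eta_k\Omega$.

Stop at the first $k$ with $2\eta_k\Omega\le\epsilon$. The expected cost is
$\cO(m+km\log m+\Lambda\Omega\log^3m/\epsilon)$. As
$k=\cO(\log m+\Lambda\Omega/(m\epsilon))$, this is bounded by \eqref{eq:main1}.

\smallskip\noindent\textbf{Strong convexity.} Let $\kappa=\bar L/\gamma$,
$D_*=D(x^*,x_0)$ and $K=\lceil\log_4(2(\kappa+2)^4/\epsilon)\rceil$. Set
$\eta=4^{-K}\gamma$ and $\psi=g+\eta D(\cdot,x_0)$. Let $z_0=\BR(F(x_0))$, and run $K$
stages with this $\psi$.

Applying \eqref{eq:P} along segments that shrink to $x^*$ shows that $x^*$ minimizes
$\ip{F(x^*),\cdot}+g$. Adding the optimality inequalities for $x^*$ and $z_0$ gives
\[
\gamma\|z_0-x^*\|^2\le\bar L\sqrt{2D_*}\,\|z_0-x^*\|+\gamma D_*.
\]
Hence $\|z_0-x_0\|\le(\kappa+2)\sqrt{2D_*}$, and \eqref{eq:br} gives
$G_\psi(z_0)\le\gamma\kappa^2(\kappa+2)^2D_*$. Taking $u=x^*$ in the definition of $G_\psi$
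and using monotonicity, we also have $G_\psi(x)\ge\frac\gamma2\|x-x^*\|^2-\eta D_*$.
Therefore
\[
\E\|z_K-x^*\|^2\le2\cdot4^{-K}\big(\kappa^2(\kappa+2)^2+1\big)D_*\le\epsilon D_*.
\]
Since $\mu\ge\gamma$, the cost of the $K$ stages is bounded by \eqref{eq:main2}.
\end{proof}

\subsection{Tightness of the Resulting Complexity}

A standard chain construction shows that the dependence on $\lambda$ in \eqref{eq:main1}
cannot be improved within a natural class of methods. Following \cite{CDHS20}, a method
started at $x_0=0$ is \emph{zero-respecting} if its query points and its output vanish on
every coordinate on which all earlier answers vanished. Our method has this property on the
instances below.

\begin{proposition}
For every $\lambda$, $\Omega>0$ and $N\ge1$, there is a Euclidean block Lipschitz instance
on which every zero-respecting method making at most $N$ block queries in expectation has
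expected Minty gap at least $\Lambda\Omega/(8(2N+m))$.
\end{proposition}
\begin{proof}
Give block $j$ the dimension $d_j=\lceil2Nq_j\rceil$, so that $d\le2N+m$. Let $g$ be the
indicator of $[0,a]^d$, where $a^2=2\Omega/d$. Within block $j$, set
$F^{(j)}_k(x)=\frac{L_j}2(x^{(j)}_k-x^{(j)}_{k-1})$, where for $k=1$ the second entry is
replaced by $a$. This operator is monotone, and its block $j$ is $L_j$-Lipschitz.

Each query to block $j$ reveals at most one new coordinate. If that block receives
$N_j<d_j$ queries, its last coordinate is zero in the output $z$. Let $u$ equal $a/2$ on
these last coordinates and $a$ on all others. Then
$\ip{F(u),z-u}=\frac{a^2}8\sum_jL_j\mathbf 1[N_j<d_j]$. By Markov's inequality,
$\sum_jL_j\Pr[N_j\ge d_j]\le\frac{\Lambda}{2N}\sum_j\E N_j\le\Lambda/2$. The expected gap
is therefore at least $a^2\Lambda/16$.
\end{proof}

\section{Example: Large Polymatrix Games}

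Suppose that $m$ players each choose a distribution over $n\ge2$ actions. Player $j$ has
the loss vector $F^{(j)}(x)=\frac1m\sum_{k\ne j}A_{jk}x^{(k)}$, where
$A_{jk}=-A_{kj}^\top$ and all entries lie in $[-1,1]$. Then $F$ is monotone, and
$\Gap(x)/m$ is the average amount a player can gain by deviating. A block query returns
the loss vector of one player.

Use the norm $(\sum_j\|x^{(j)}\|_1^2)^{1/2}$, and let $D$ be the sum of the players'
Kullback--Leibler divergences from the uniform distribution. We may take $L_j=m^{-1/2}$, so
$\Lambda=\sqrt m$, and $\Omega=m\ln n$. By Theorem~\ref{thm:main}, the expected average
gain from deviating is at most $\epsilon$ after
\[
\cO\Big(m\log^2m+\frac{\sqrt m\,\log^3m\,\log n}{\epsilon}\Big)
\]
queries in expectation. The accuracy-dependent term is $m\log n/\epsilon$ in the bounds for
Mirror-Prox and for variance reduction over blocks, and $m^{3/2}\log n/\epsilon$ in the
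bound of \cite{Dia24}. The choice of norm matters here. The Euclidean block constants can
be of order $n/\sqrt m$, so the Euclidean case of our theorem would give $n$ in place of
$\log n$.

\section{Conclusion}

In any norm, monotone variational inequalities with separable regularizers can be solved at
a block query cost governed by the sum of the block constants, with an overhead of
$\log^3m$. One logarithm counts the time scales. The other two arise because each scale
receives a $1/\log m$ share of the dissipation, while its error decreases as the square
root of the sampling rate. We do not know whether any of these logarithms is necessary. It
also remains open whether a polylogarithmic overhead is possible for nonlinear operators
that can be evaluated only on $\dom g$.

\end{document}
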